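# Clock Alignment and Worst-Case Gain Limits of Sampled Load-Side Primary Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhao, Topcu, Li and Low proved that continuous frequency-based load control drives a linearized lossless power network to the optimal load allocation, whatever the control gains. We determine how much of this guarantee survives when loads read the instantaneous frequency at discrete times and hold their consumption in between. Let $\rho$ bound the ratio of control gain to damping at each bus, and take the worst case over all such networks with at most $n$ buses and unrestricted parameters. If the loads share one periodic clock, the critical value of $\rho$ is $\pi/(\ln n+O(1))$, however short the period. If the clocks have the same period but may be offset, even by an arbitrarily small fraction of it, the critical value drops to $n^{-1/2}$ up to a factor $O(\ln^{5/2}n)$. The same bounds hold for arbitrary, unrelated, aperiodic clocks. We prove global convergence below these limits and construct trees with sustained load oscillations above them.

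## I. Introduction

### A. Motivation

In the optimal load control (OLC) scheme of [1], each load sets its marginal disutility equal to its local frequency deviation. The main theorem of [1] states that the closed loop converges to the allocation of least total disutility. It places no restriction on the gains, the topology or the number of buses, and the loads do not communicate.

That theorem concerns loads that respond continuously, whereas the simulations in [1] update the loads every 250 ms. It is natural to ask whether the theorem extends to sampled control, perhaps under a local condition such as "the gain is smaller than the damping." A second question is specific to decentralized control. Loads that do not communicate have no reason to update at the same instants. Does this matter?

### B. Summary

We answer both questions for the model of [1], in the worst case over its parameters.

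First, no positive gain is safe on all networks, at any sampling rate. With a common clock, the reciprocal of the critical gain-to-damping ratio lies between $\frac1\pi\ln n$ and $\frac1\pi\ln n+6$. The cause is aliasing of the harmonics that the hold generates.

Second, clock offsets turn this logarithmic limit into a polynomial one. We construct a tree in which each load reads an amplified echo of the updates just before its own, and reinforces them. This sustains an oscillation at a ratio $O(n^{-1/2}\ln^{5/2}n)$. All clocks are exactly periodic, and each reading is acted on without latency.

Third, the exponent $1/2$ is exact. A ratio of order $n^{-1/2}\ln^{-5/2}n$ guarantees global convergence even when the $n$ buses sample at $n$ unrelated sequences of times.

### C. Prior work and structure of paper

Several extensions of [1] give stability conditions that do not depend on network size. Zhao and Low [2] require the slope of the governor response to be smaller than the local damping. Kasis, Devane and Lestas [3] allow passive supply dynamics, including generation dynamics whose $L^2$ gain is smaller than the damping. Pates and Mallada [4] give scale-free tests for linear time-invariant buses, including constant delays. Schäfer *et al.* [5] study resonances caused by constant delays. These results do not cover sampling, which is time-varying and unbounded on $L^2$.

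It is known that sample-and-hold degrades passivity [6], and that it can destabilize infinite-dimensional systems at arbitrarily short periods [7]. Sufficient conditions for a given plant under aperiodic or asynchronous sampling appear in [8], [9]. For a guarantee over all $n$-bus networks, the best earlier tool we know is the bound on peak gain by Hankel singular values [10], which permits a ratio of order $1/n$. To our knowledge, the two gain limits and the separation between them are new. Standard tools are credited where they are used.

Section II gives the model and Section III states the results. Section IV proves convergence, Section V constructs the oscillating networks, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Network model

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The imaginary unit is $\mathrm i$. The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$.

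The network is a connected graph with incidence matrix $C$ and at most $n$ buses, where $n\ge2$. As in [1], the frequency deviations $\omega$, branch flows $P$ and controllable loads $d$ satisfy

$$M\dot\omega=-D\omega-d+P^m-CP,\qquad \dot P=BC^\top\omega. \tag{1}$$

The disturbance $P^m$ is constant. The matrices $M,D,B$ are diagonal, with dampings $D_j>0$ and line coefficients $B_e>0$. Generator buses have inertia $M_j>0$ and load buses have $M_j=0$.

Bus $j$ has sampling times $0\le t_{j,0}<t_{j,1}<\cdots$ tending to infinity. We consider three classes of clocks.

- **Slotted clocks:** $t_{j,k}=\tau_j+kh$ with $\tau_j\in\{0,h/q,\dots,(q-1)h/q\}$. The case $q=1$ is a common clock.
- **Offset clocks:** $t_{j,k}=\tau_j+kh$ with $\tau_j\in[0,h)$.
- **Arbitrary clocks:** no further restriction.

*Remark 1.* Replacing $(M,B)$ by $(aM,B/a)$ rescales time by $a$. Multiplying $M,D,B$ by a common factor changes the unit of power. Hence worst-case gain limits do not depend on $h$.

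## III. Gain limits of sampled frequency control

### A. Sampled optimal load control

The problem OLC of [1] is

$$\min_{\underline d\le d\le\overline d,\ \hat d}\ \sum_j\Big(c_j(d_j)+\frac{\hat d_j^2}{2D_j}\Big)\quad\text{subject to}\quad\sum_j(d_j+\hat d_j)=\sum_jP_j^m .$$

The limits are finite, and a bus without controllable load has $\underline d_j=\overline d_j=0$.

**Condition 1.** Each $c_j$ is twice continuously differentiable, with $c_j''\ge1/(\rho D_j)$ on $[\underline d_j,\overline d_j]$.

Let $f_j(\nu)$ minimize $c_j(d_j)-\nu d_j$ on $[\underline d_j,\overline d_j]$. This is the control law of [1]. Under Condition 1 it is nondecreasing and $\rho D_j$-Lipschitz. The optimum of OLC is $d_j^*=f_j(\omega^*)$, $\hat d_j^*=D_j\omega^*$, where $\omega^*$ is the unique scalar for which these loads satisfy the constraint. We study the sampled law

$$d_j(t)=f_j\big(\omega_j(t_{j,k})\big),\qquad t_{j,k}<t\le t_{j,k+1}, \tag{2}$$

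with an arbitrary initial value held on $[0,t_{j,0}]$. At a load bus the frequency is thus read just before the update takes effect.

We say that the system *converges* if, from every initial condition, $d\to d^*$, $\omega\to\omega^*\mathbf 1$, and $P$ tends to an equilibrium flow. Let $\rho_q(n)$, $\rho_{\rm off}(n)$ and $\rho_{\rm arb}(n)$ be the suprema of those $\rho$ for which every system with at most $n$ buses satisfying Condition 1 converges, under the three classes of clocks respectively.

Our examples have only generator buses, $P^m=0$, and costs $d_j^2/(2\rho D_j)$ on intervals $[-\overline d_j,\overline d_j]$, not all trivial. Their optimum is zero. A *saturated cycle* is a $2h$-periodic trajectory of such a system on which every controllable load alternates between its two limits.

### B. Main results

Put $\kappa(x):=\frac1\pi\ln x+6$. The theorems concern (1)–(2) under Condition 1.

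**Theorem 1.** *Let $n\ge2$, $q\ge1$ and $h>0$.*

1. *If $\rho\,\kappa(nq)<1$, then every system with at most $n$ buses and $q$-slotted clocks converges.*
2. *If $\rho\ge\pi/\ln n$, then some $n$-bus star, with a controllable load only at its center, has a saturated cycle. The center can have any prescribed positive inertia and damping, and the lines can be arbitrarily weak.*

**Theorem 2.** *There are absolute constants $\gamma_1,n_0$ with the following property. Let $n\ge n_0$, $h>0$, $0<\varepsilon<1$ and $\rho\ge\gamma_1n^{-1/2}\ln^{5/2}n$. Then some tree with at most $n$ buses, with clocks of period $h$ and offsets in $[0,\varepsilon h)$, has a saturated cycle.*

**Theorem 3.** *There is an absolute constant $\gamma_2>0$ such that, if $n\ge2$ and $\rho\le\gamma_2n^{-1/2}\ln^{-5/2}n$, then every system with at most $n$ buses and arbitrary clocks converges.*

In summary,

$$\frac{\ln n}{\pi}\le\frac1{\rho_q(n)}\le\frac{\ln(nq)}{\pi}+6,$$

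and for $n\ge n_0$,

$$\frac{\gamma_2}{\sqrt n\,\ln^{5/2}n}\le\rho_{\rm arb}(n)\le\rho_{\rm off}(n)\le\frac{\gamma_1\ln^{5/2}n}{\sqrt n}.$$

### C. Implications

1. *Local data cannot certify a gain.* Fix a generator bus, a positive droop gain, a sampling period and an upper bound on the total strength of the adjacent lines. By Theorem 1, attaching about $e^{\pi/\rho}$ uncontrolled machines can destroy convergence.

2. *Alignment has exponential value.* With a common clock, the smallest network that fails at a small ratio $\rho$ has $\Theta(e^{\pi/\rho})$ buses. With offsets it has $\rho^{-2+o(1)}$ buses. For large $n$ and the smallest $\rho$ allowed in Theorem 2, the oscillating system of that theorem converges globally once its offsets are set to zero.

3. *A common time grid suffices.* The loads need not update simultaneously. Any assignment to polynomially many slots keeps the limit at order $1/\ln n$.

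4. *Irregular clocks cost little more.* Drift, jitter and missed updates lower the worst-case limit by at most a polylogarithmic factor beyond constant offsets.

*Remark 2.* Our examples use widely spread parameters, and the constants in Theorem 2 are large. They limit what can be proved from the hypotheses of [1]. They do not predict instability of the test system simulated there.

## IV. Convergence analysis

The argument has three steps.

1. Lemma 1 expresses the network through an all-pass transfer matrix of degree less than $2n$.
2. Lemma 2 bounds its aliased frequency response, which gives Theorem 1(1).
3. Lemmas 3 and 4 bound its gain in a variation norm that sampling cannot increase, which gives Theorem 3.

The flow space is the direct sum of $\ker C$ and $\operatorname{Col}(BC^\top)$. We can therefore choose an equilibrium flow $P^*$ with $P(t)-P^*\in\operatorname{Col}(BC^\top)$ for all $t$. Let the state $x$ consist of $B^{-1/2}(P-P^*)$ and the numbers $M_j^{1/2}(\omega_j-\omega^*)$ at generator buses. It lies in a Euclidean space of dimension $N\le2n-1$. Put

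$$u=-D^{-1/2}(d-d^*),\qquad y=D^{1/2}(\omega-\omega^*\mathbf 1).$$

Then (1) takes the form $\dot x=Ax+Fu$, $y=Hx+Eu$, where $E$ is the diagonal indicator matrix of the load buses. Direct differentiation gives

$$\tfrac12\tfrac{d}{dt}|x|^2=y^\top u-|y|^2. \tag{3}$$

The law (2) becomes $u_j(t)=\varphi_j(y_j(t_{j,k}))$, where $\varphi_j$ is $\rho$-Lipschitz and $\varphi_j(0)=0$.

Let $g(t)=He^{At}F$ for $t\ge0$ and $g(t)=0$ for $t<0$. The transfer matrix from $u$ to $y$ is the symmetric matrix

$$G(s)=E+\int_0^\infty g(t)e^{-st}dt=D^{1/2}\big(Ms+D+CBC^\top/s\big)^{-1}D^{1/2}.$$

**Lemma 1.** *The matrix $A$ is Hurwitz, and the following hold.*

1. *$\int\|g\|_*\,dt\le N$, and the matrix $W$ with entries $W_{ij}=\int|g_{ij}|\,dt$ has $\|W\|\le N$.*
2. *There are at most $N$ numbers $p_r$ with $\operatorname{Re}p_r>0$ such that, in the closed right half-plane,*

$$\|G(s)-\tfrac12\mathrm{Id}\|\le\tfrac12,\qquad\|G(s)-G(s')\|\le\sum_r\frac{|s-s'|\operatorname{Re}p_r}{|s+p_r|\,|s'+p_r|}. \tag{4}$$

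*In particular, $\Omega\mapsto G(\mathrm i\Omega)$ has total variation at most $\pi N$.*

For slotted clocks, let $u_j[k]$ be the value held on $(t_{j,k},t_{j,k+1}]$ and let $y_j[k]=y_j(t_{j,k})$. The forced response $u[\cdot]\mapsto y[\cdot]$ is a causal convolution.

**Lemma 2.** *For $q$-slotted clocks, this convolution has $\ell^2$ gain at most $\kappa(nq)$. Moreover, $\|\int_Sg\|\le2\kappa(n)$ for every interval $S$.*

*Proof of Theorem 1(1).* The initial state and the initial held loads contribute an exponentially decaying term $y^0$ to $y[\cdot]$. On every finite horizon,

$$\|u\|_{\ell^2}\le\rho\|y^0\|_{\ell^2}+\rho\,\kappa(nq)\|u\|_{\ell^2}.$$

Hence $u[\cdot]\in\ell^2$, and so $u(t)\to0$. Since $A$ is Hurwitz, $x$ and $y$ tend to zero. ∎

For arbitrary clocks we measure a signal by its oscillations, with no reference to their duration. For $K\ge1$ define

$$\operatorname{var}_K(u_j)=\sup_{t_0\le\dots\le t_K}\sum_{k=1}^K|u_j(t_k)-u_j(t_{k-1})|,$$

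$$V_K(u)=\Big(\sum_j\operatorname{var}_K(u_j)^2\Big)^{1/2},\qquad[u]=\sup_{K}\frac{V_K(u)}{\sqrt K}.$$

The times are chosen separately for each bus. This is what allows unrelated clocks.

A *step signal* has components $u_j=\sum_{I\in\mathcal I_j}a_I1_I$, where each $\mathcal I_j$ is a finite family of disjoint bounded intervals $I=(I^-,I^+]$. Let $a$ be the vector of all its coefficients. For a second step signal $v_i=\sum_{J\in\mathcal J_i}b_J1_J$, put

$$\Lambda(u,v)=\sum_i\sum_{J\in\mathcal J_i}b_J\big((g*u)_i(J^+)-(g*u)_i(J^-)\big).$$

**Lemma 3.** *$|\Lambda(u,v)|\lesssim\sqrt n\,\ln^{3/2}n\;|a|\,|b|$.*

**Lemma 4.** *Every step signal satisfies $[Eu+g*u]\le\beta_n[u]$, where $\beta_n\lesssim\sqrt n\,\ln^{5/2}n$.*

*Proof of Theorem 3.* Choose $\gamma_2$ so that $\rho<1$ and $\rho\beta_n\le\frac12$. Fix a horizon $t_*$, and put

$$\tilde u=u1_{(0,t_*]},\qquad\tilde y=He^{At}x(0)1_{t>0}+E\tilde u+g*\tilde u.$$

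Then $\tilde y$ vanishes for $t\le0$, agrees with $y$ on $(0,t_*]$, and tends to zero at infinity. Apart from at most two initial held values, the successive values of $\tilde u_j$ are the images under $\varphi_j$ of values of $\tilde y_j$ at increasing times in $[0,\infty]$. The free response has finite total variation. Therefore

$$[\tilde u]\le\text{const}+\rho[\tilde y]\le\text{const}+\rho\beta_n[\tilde u],$$

with constants independent of $t_*$. Since $[\tilde u]$ is finite, it is bounded uniformly in $t_*$. Thus $\operatorname{var}_K(u_j)=O(\sqrt K)$ on $(0,\infty)$.

It follows that $u_j$ is bounded. It also has a limit, since otherwise $\operatorname{var}_K(u_j)$ would grow linearly in $K$. So $u\to u^\infty$ and $y\to G(0)u^\infty$. The control law and (4) give $|u^\infty|\le\rho|G(0)u^\infty|\le\rho|u^\infty|$. Hence $u^\infty=0$, and $x,y\to0$. ∎

*Remark 3.* The size dependence comes from instantaneous readings. Suppose that, with offset clocks, each load uses its mean frequency over the preceding period. Jensen's inequality gives $\int_0^t|u|^2\le\text{const}+\rho^2\int_0^t|y|^2$, and (3) gives $\int_0^t|y|^2\le|x(0)|^2+\int_0^t|u|^2$. Then $\rho<1$ suffices for every $n$. This is the gain argument of [3].

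## V. Worst-case networks

Let $\operatorname{sq}(t)=(-1)^k$ on $(kh,(k+1)h]$ for $k\in\mathbb Z$. Drive a tree with the loads $d_j(t)=\overline d_j\operatorname{sq}(t-\tau_j)$. Its unique bounded response satisfies $\omega(t+h)=-\omega(t)$. Suppose that

$$\rho D_j\,\omega_j(\tau_j)>\overline d_j\qquad\text{whenever }\overline d_j>0. \tag{5}$$

Then every reading saturates the law (2) with the required sign, so this response is a saturated cycle. The cycle is also locally attracting: since (5) is strict and $A$ is Hurwitz, a small perturbation of $(\omega,P)$ leaves the loads unchanged and decays. We verify (5) for two families.

### A. A star of resonators

*Proof of Theorem 1(2).* By Remark 1, take $h=1$ and let the center have $D_1=1$ and inertia $M_1>0$. Take $\tau_1=0$ and put $\Omega_k=(2k+1)\pi$. The series $\operatorname{sq}(t)=\sum_{k\ge0}4\sin(\Omega_kt)/\Omega_k$ converges boundedly almost everywhere. Hence $\omega_1(0)=\Theta\,\overline d_1$, where

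$$\Theta=\int_0^\infty g_{11}(t)\operatorname{sq}(t)\,dt=-\sum_{k\ge0}\frac4{\Omega_k}\operatorname{Im}G_{11}(\mathrm i\Omega_k). \tag{6}$$

It suffices to obtain $\Theta>\frac1\pi\ln n$.

For $k=0,\dots,n-2$, attach a leaf with line coefficient $\epsilon$, inertia $\epsilon/\nu_k^2$ and damping $\delta$. At $\delta=0$,

$$G_{11}(\mathrm i\Omega)=\frac1{1+\mathrm iX(\Omega)},\qquad X(\Omega)=M_1\Omega+\sum_{k=0}^{n-2}\frac{\epsilon\,\Omega}{\nu_k^2-\Omega^2}.$$

Choose $\nu_k^2=\Omega_k^2+\epsilon\Omega_k/(1-M_1\Omega_k)$. If $M_1\Omega_k=1$, choose $\nu_k^2=\Omega_k^2+\sqrt\epsilon$ instead.

As $\epsilon\to0$, the $k$th summand tends to $1-M_1\Omega_k$ at $\Omega_k$, and it is $O(\epsilon)$ uniformly at all other $\Omega_l$. Thus $X(\Omega_k)\to1$ for $k\le n-2$. For small $\epsilon$ we also have $X(\Omega_k)>0$ for all $k\ge n-1$. Since $-\operatorname{Im}G_{11}=X/(1+X^2)$, the right side of (6) is at least

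$$\sum_{k=0}^{n-2}\frac{2}{(2k+1)\pi}-o(1)>\frac{\ln n}{\pi}$$

for all small $\epsilon$.

Fix such an $\epsilon$. As $\Omega\to\infty$ we have $G_{11}(\mathrm i\Omega)=O(1/\Omega)$, uniformly in $\delta\ge0$. By dominated convergence the strict inequality persists for small $\delta>0$. ∎

### B. A tree of tapered branches

Each branch below is a discrete exponential horn, related to the ladder impedance transformers of circuit theory [11]. It amplifies transients at one time scale while adding little damping at slower scales. We give each branch its own time scale and let the branch tips update in order, from fastest to slowest.

*Proof of Theorem 2.* Let $\ell$ be the largest integer with $1+\ell4^\ell\le n$, and put $m=4^\ell$. By the choice of $n_0$ we may assume that $\ell$ is large.

**Step 1: the network.** A hub with unit inertia and damping carries $m$ paths of $\ell$ buses each. Let $R$ be a large parameter. On branch $i$, the bus at distance $k$ from the hub has

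$$\text{inertia }R^i4^{-k},\qquad\text{damping }8^{k-\ell}4^{-k},$$

and its line toward the hub has coefficient $2R^{-i}4^{-k}$. Only the tips have controllable loads, and we number them $1,\dots,m$. Each tip has damping $1/m$ and each branch has total damping at most $2/m$. The total damping of the network is therefore at most 3.

Consider a branch with $R^i$ replaced by 1, driven only through the hub. The Laplace transforms of its frequencies are proportional to $2^kw_k$, where $k=0$ is the hub and

$$w_\ell=1,\qquad w_{\ell-1}=s^2+s+2,$$

$$w_{k-1}+w_{k+1}=\big(s^2+8^{k-\ell}s+\tfrac52\big)w_k,\qquad1\le k<\ell. \tag{7}$$

Its tip-to-hub frequency ratio and its input admittance are

$$T(s)=\frac{2^\ell}{w_0},\qquad Y(s)=\frac{w_0-2w_1}{2s\,w_0}.$$

By passivity, $w_0\ne0$ and $\operatorname{Re}Y\ge0$ when $\operatorname{Re}s>0$. We have $T(0)=1$ and $Y(\infty)=0$, and $Y(0)$ is the total damping of the branch. For real $s>0$ the numbers $2^kw_k$ are positive and decrease with $k$, so $0<T(s)\le1$.

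Let $Z=D^{-1/2}GD^{-1/2}$ be the transfer matrix from power injections to frequencies. Since $Z$ is symmetric, distinct tips satisfy

$$Z_{ij}(s)=\frac{T(R^is)\,T(R^js)}{1+s+\sum_{k=1}^mY(R^ks)}.$$

Hence, for $j<i$ and $\operatorname{Re}s>0$,

$$\lim_{R\to\infty}Z_{ij}(s/R^i)=\Phi_i(s):=\frac{T(s)}{\Delta_i+Y(s)},\qquad\Delta_i=1+(i-1)Y(0)\in[1,3]. \tag{8}$$

**Step 2: amplification.** Put $s_0=1/\ell+\mathrm i\sqrt{5/2}$. Then $1\le|s_0|\le2$ and $|s_0^2+\frac52|\le4/\ell$. At $s=s_0$ we have $|w_{\ell-1}|\le8$, and (7) gives

$$\max(|w_0|,|w_1|)\le8\prod_{k=1}^{\ell-1}\Big(1+\frac4\ell+2\cdot8^{k-\ell}\Big)\le8e^5.$$

Substituting in (8), and using Step 1 at the real point $1/\ell$, we obtain

$$|\Phi_i(s_0)|\ge\frac{2^\ell}{36e^5}=:6\ell\zeta,\qquad0<\Phi_i(1/\ell)\le1. \tag{9}$$

For large $\ell$, the number $\zeta$ defined here satisfies $1\le\zeta<m$.

**Step 3: load limits and offsets.** Put $S_0=0$, $S_i=m^{2(i-1)/(m-1)}$ for $1\le i\le m$, and $\overline d_i=S_i-S_{i-1}$. For large $m$,

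$$\overline d_1=1,\qquad S_m=m^2,\qquad\overline d_i\le\frac{4\ln m}{m}S_{i-1}\quad(i\ge2). \tag{10}$$

Let $z_{ij}(t)=m\int_0^tg_{ij}$ be the step response between tips. It vanishes for $t\le0$. By Lemma 1, $|z_{ij}|\le mN$ for every $R$.

We claim that for all large $R$ there are times $\tau_i\in(R^{i-1/2},R^{i+1/2})$ such that

$$\sum_{j<i}\overline d_j\,z_{ij}(\tau_i-\tau_j)\le-\zeta S_{i-1}. \tag{11}$$

Take $\tau_1=R$. Suppose that $\tau_1,\dots,\tau_{i-1}$ have been chosen for all large $R$, and put

$$\psi(t)=\frac1{S_{i-1}}\sum_{j<i}\overline d_j\,z_{ij}(R^it-\tau_j).$$

Then $|\psi|\le mN$. Since $\tau_j/R^i\to0$, (8) shows that $s\int_0^\infty\psi(t)e^{-st}dt\to\Phi_i(s)$ for $\operatorname{Re}s>0$.

Suppose that no suitable $\tau_i$ exists along some sequence $R\to\infty$. Then $\psi+\zeta\ge0$ on $(R^{-1/2},R^{1/2})$. The rest of the half-line contributes $o(1)$ to the following integrals, so

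$$\Big|\int_0^\infty(\psi+\zeta)e^{-s_0t}dt\Big|\le\int_0^\infty(\psi+\zeta)e^{-t/\ell}dt+o(1).$$

In the limit, $|\Phi_i(s_0)+\zeta|\le|s_0|\,\ell\,(\Phi_i(1/\ell)+\zeta)\le4\ell\zeta$. Thus $|\Phi_i(s_0)|\le5\ell\zeta$, which contradicts (9). This proves the claim.

**Step 4: the cycle.** Fix $R$ and the increasing offsets $\tau_i$, and let $h\to\infty$. The square wave at tip $j$ tends boundedly and pointwise to a single step from $-\overline d_j$ to $\overline d_j$ at time $\tau_j$. Every $z_{ij}(\infty)$ equals the reciprocal $z_\infty\ge\frac13$ of the total damping. Since $g$ is integrable,

$$\omega_i(\tau_i)\to z_\infty S_m-2\sum_{j<i}\overline d_j\,z_{ij}(\tau_i-\tau_j)\ge\frac{m^2}3+2\zeta S_{i-1}.$$

If $\rho\ge3\ln m/\zeta$, then by (10)

$$\frac\rho m\Big(\frac{m^2}3+2\zeta S_{i-1}\Big)\ge\ln m+\frac{6\ln m}mS_{i-1}>\overline d_i\qquad(1\le i\le m).$$

So (5) holds for all large $h$. Take $h$ large enough that also $\tau_m<\varepsilon h$, and rescale time to obtain the prescribed period.

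Finally, $\ell\le\ln n$ and $n\le(\ell+1)4^{\ell+1}$. Hence

$$3\ln m/\zeta\lesssim\ell^22^{-\ell}\lesssim n^{-1/2}\ln^{5/2}n.\qquad∎$$

## VI. Conclusion

The convergence theorem of [1] has no network-independent extension to instantaneous sampling. In its linearized model, the worst-case gain-to-damping limit is $\pi/(\ln n+O(1))$ for a common clock and $n^{-1/2+o(1)}$ for offset or arbitrary clocks. A common grid of polynomially many slots restores the logarithmic order, and averaging over the period removes the dependence on $n$. The exact power of the logarithm for offset clocks remains open.

## Appendix: Proofs of lemmas

### 1) Proof of Lemma 1

Comparing coefficients in (3) gives $A+A^\top=-2H^\top H$ and $F=H^\top(\mathrm{Id}-2E)$. Hence $FF^\top=H^\top H$.

If $u\equiv0$ and $y\equiv0$, then (1) gives $C(P-P^*)=0$, and so $x=0$. Thus $(H,A)$ is observable and $A$ is Hurwitz. The Lyapunov equations show that both Gramians equal $\frac12\mathrm{Id}$, so

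$$\int_0^\infty\|He^{At}\|_F^2\,dt=\int_0^\infty\|e^{At}F\|_F^2\,dt=N/2.$$

Part 1 now follows as in the Hankel singular value bound [10]. Write $g(2t)=(He^{At})(e^{At}F)$. Cauchy–Schwarz gives $\int\|g\|_*\le N$. It also gives $W_{ij}\le2\xi_i\xi'_j$, where $\xi_i$ and $\xi_j'$ are the $L^2$ norms of row $i$ of $He^{At}$ and column $j$ of $e^{At}F$. Hence $\|W\|\le2|\xi||\xi'|=N$.

For part 2, rewrite (3) as $2\frac d{dt}|x|^2=|u|^2-|2y-u|^2$. So $2G-\mathrm{Id}$ is stable, rational of McMillan degree at most $N$, and unitary on the imaginary axis. By Potapov's factorization theorem [12], such a matrix is a constant unitary matrix times a product of at most $N$ factors

$$\mathrm{Id}-\frac{2\operatorname{Re}p_r}{s+p_r}\,\Pi_r,$$

where $\operatorname{Re}p_r>0$ and $\Pi_r$ is a rank-one orthogonal projection. Each factor is a contraction in the closed right half-plane. Telescoping the product gives (4). The variation bound follows from $\int\operatorname{Re}p\,|\mathrm i\Omega+p|^{-2}d\Omega=\pi$. ∎

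### 2) Proof of Lemma 2

Take $h=1$ and $0<|\theta|\le\pi$. Let $\chi$ be the 1-periodic function equal to $e^{-\mathrm i\theta t}$ on $(0,1]$. Its Fourier coefficients are

$$\chi_k=\frac{1-e^{-\mathrm i\theta}}{\mathrm i\Omega_k},\qquad\Omega_k:=\theta+2\pi k.$$

All sums over $k$ are taken symmetrically. In particular $\sum_k\chi_k=(1+e^{-\mathrm i\theta})/2$.

The input $u_j[k]=a_je^{\mathrm i\theta(k+\tau_j)}$ is the signal $a_je^{\mathrm i\theta t}\chi(t-\tau_j)$. It produces the samples $y_i[k]=(\Gamma a)_ie^{\mathrm i\theta(k+\tau_i)}$, where

$$\Gamma_{ij}=e^{-\mathrm i\theta}E_{ij}+\int_0^\infty g_{ij}(t)e^{-\mathrm i\theta t}\chi(\tau_i-\tau_j-t)\,dt.$$

The $\ell^2$ gain is $\sup_\theta\|\Gamma\|$. Put $\tilde G=G-\frac12\mathrm{Id}$ and $U=\operatorname{diag}(e^{2\pi\mathrm i\tau_j})$. Bounded convergence of the Fourier series of $\chi$ gives the usual aliasing formula, here with offsets:

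$$\Gamma=e^{-\mathrm i\theta}E+\frac{1+e^{-\mathrm i\theta}}2\big(\tfrac12\mathrm{Id}-E\big)+\sum_k\chi_kU^k\tilde G(\mathrm i\Omega_k)U^{-k}.$$

The first two terms together have norm at most 1. Let $K=nq$. By (4), the terms with $|k|\le K$ contribute at most

$$\frac12+\frac1\pi\sum_{k=1}^K\Big(\frac1{2k-1}+\frac1{2k+1}\Big)\le\frac12+\frac1\pi\Big(\frac43+\ln K\Big)<1+\frac{\ln K}\pi.$$

For the remaining terms, consider $\Psi(\Omega)=\tilde G(\mathrm i\Omega)/\Omega$ on the set $|\Omega-\theta|>2\pi K$. There $|\Omega|\ge\pi(2K-1)$. By Lemma 1, the total variation of $\Psi$ on this set is at most

$$\frac{\pi N+1}{\pi(2K-1)}\le\frac{1.11}q.$$

Apply Cauchy's theorem to $\tilde G(s)/s$ on right half-annuli centered at $\mathrm i\theta$ with inner radius $2\pi K$. The inner arc contributes at most $2\pi/3$, and the outer arc at most $\pi/2$ in the limit. So the principal value of $\int\Psi$ over the set has norm at most $7\pi/6$.

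Cut the two half-lines into cells of length $2\pi q$. Each cell contains one $\Omega_k$ from each residue class of $k$ modulo $q$. The sum of $\Psi(\Omega_k)$ over one class therefore differs from $\frac1{2\pi q}\int\Psi$ by at most the total variation. Its norm is at most $(\frac7{12}+1.11)/q$.

Since $U^q=\mathrm{Id}$, the unitary matrix $U^k$ is constant on each class. The terms with $|k|>K$ thus contribute at most $2(\frac7{12}+1.11)<4$. This proves $\|\Gamma\|\le\kappa(nq)$.

For a common clock of period $t$, the lag-one coefficient of the convolution is $E+\int_0^tg$. Its norm is at most the gain, hence at most $\kappa(n)$. Taking differences and limits proves the second assertion. ∎

### 3) Proof of Lemma 3

**Step 1: square variation of the step responses.** Let $Q_{ij}^2$ be the supremum of $\sum_S|\int_Sg_{ij}|^2$ over finite families of disjoint intervals. We show that

$$\|Q\|_F\lesssim\sqrt n\,\ln^{3/2}n, \tag{12}$$

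using the variational form of the Rademacher–Menshov argument [13].

The measure $d\mu=\|g(t)\|_*dt$ has mass at most $N$. For $0\le l\le L:=\lceil\log_2(2n)\rceil$, take nested partitions $\mathcal P_l$ of $[0,\infty)$ into $2^l$ intervals of equal mass. Every interval is a disjoint union of at most two cells from each partition and at most two remainders, each inside a cell of $\mathcal P_L$. By Minkowski's inequality,

$$\frac{Q_{ij}}{\sqrt2}\le\sum_{l=0}^L\Big(\sum_{S\in\mathcal P_l}\Big|\int_Sg_{ij}\Big|^2\Big)^{1/2}+\Big(\sum_{S\in\mathcal P_L}\Big(\int_S|g_{ij}|\Big)^2\Big)^{1/2}.$$

Lemma 2 gives $\|\int_Sg\|_F^2\le\|\int_Sg\|\,\|\int_Sg\|_*\le2\kappa(n)\mu(S)$. So each of the first $L+1$ terms, as a matrix in $(i,j)$, has Frobenius norm at most $\sqrt{2\kappa(n)N}$. The last has Frobenius norm at most $(\sum_{S\in\mathcal P_L}\mu(S)^2)^{1/2}\le\sqrt N$. This proves (12).

**Step 2: splitting by length.** For $\delta\in2^{\mathbb Z}$, let $u^\delta$ be the part of $u$ with $\delta\le|I|<2\delta$, and let $a^\delta$ be its coefficient vector. Let $v^{\ge\delta}$ be the part of $v$ with $|J|\ge\delta$. With the analogous notation for the other signal,

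$$\Lambda(u,v)=\sum_\delta\Lambda(u^\delta,v^{\ge\delta})+\sum_\delta\Lambda(u^{\ge2\delta},v^\delta).$$

Since $g$ is symmetric, $\Lambda$ is unchanged when its arguments are exchanged and reflected in time. The proof below therefore applies to both sums, and we treat the first. In its term with index $\delta$, split the kernel into a near part $g(t)e^{-t/\delta}$ and a far part $g(t)(1-e^{-t/\delta})$.

**Step 3: the near parts.** Take $I\in\mathcal I_j$ in class $\delta$, and an endpoint $t$ of some $J\in\mathcal J_i$ with $|J|\ge\delta$. By the second mean value theorem, this pair contributes in absolute value

$$|a_I|\,e^{-\operatorname{dist}(t,I)/\delta}\cdot|b_J|\,\Big|\int_{S}g_{ij}\Big|$$

for some interval $S\subseteq t-I$.

For fixed $I$ and $i$, the left endpoints of these $J$ are $\delta$-separated, and so are the right endpoints. Hence $\sum_te^{-2\operatorname{dist}(t,I)/\delta}\lesssim1$. For fixed $t$ and $j$, the intervals $S$ are disjoint as $I$ ranges over all classes.

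By Cauchy–Schwarz, buses $i$ and $j$ contribute $\lesssim Q_{ij}|a_{(j)}||b_{(i)}|$, where $a_{(j)}$ and $b_{(i)}$ are the coefficient vectors at those buses. The near parts therefore total $\lesssim\|Q\|_F|a||b|$.

**Step 4: the far parts.** Fix $\delta$ with $a^\delta\ne0$, and assume $b\ne0$. Measure time in units of $\delta$, so that each $p_r$ becomes $\delta p_r$. In these units define

$$d\lambda=\frac{|\widehat{u^\delta}(\Omega)|\;|\Omega\,\widehat{v^{\ge\delta}}(\Omega)|}{|a^\delta|\,|b|}\,d\Omega,\qquad\phi_p(\Omega)=\frac{\operatorname{Re}p}{|\mathrm i\Omega+p|\,|\mathrm i\Omega+1+p|}.$$

The far kernel has Fourier transform $G(\mathrm i\Omega)-G(\mathrm i\Omega+1)$. By Fourier inversion and (4), it contributes at most $\eta_\delta|a^\delta||b|$, where

$$\eta_\delta=\int\min\Big(1,\sum_r\phi_{\delta p_r}\Big)\,d\lambda.$$

We claim that, for integers $k$ and all $\sigma>0$,

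$$\lambda([k,k+1])\lesssim\frac1{1+|k|},\qquad\lambda([-\sigma,\sigma])\lesssim\sqrt\sigma. \tag{13}$$

We use the Montgomery–Vaughan inequality [14]: for $\Delta$-separated real numbers $t_l$ and any interval $S$,

$$\int_S\Big|\sum_l\alpha_le^{-\mathrm i\Omega t_l}\Big|^2d\Omega\le\Big(|S|+\frac{2\pi}\Delta\Big)\sum_l|\alpha_l|^2.$$

Apply it at each bus, separately to left and right endpoints. On any unit interval, the $L^2$ norms of $\Omega\widehat{u^\delta}$ and $\Omega\widehat{v^{\ge\delta}}$ are then $\lesssim|a^\delta|$ and $\lesssim|b|$ respectively. Plancherel's theorem also gives $\|\widehat{u^\delta}\|_{L^2}\lesssim|a^\delta|$. This proves the first bound in (13), and hence the second for $\sigma\ge1$.

For $\sigma<1$, apply the Montgomery–Vaughan inequality to the intervals with $|J|\ge1/\sigma$, and Plancherel's theorem to the others. This gives $\int_{-\sigma}^\sigma|\Omega\widehat{v^{\ge\delta}}|^2\lesssim\sigma|b|^2$, which completes (13).

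The function $\phi_p$ is unimodal, is bounded by 1, and has integral at most $\pi$. So $\sum_k\sup_{[k,k+1]}\phi_p\lesssim1$, and (13) gives

$$\int_{|\Omega|\ge\sigma}\phi_p\,d\lambda\lesssim1/\sigma\qquad(\sigma\ge\tfrac12). \tag{14}$$

Splitting the integral for $\eta_\delta$ at $|\Omega|=n$ now yields $\eta_\delta\lesssim\ln n$.

We also have

$$\int\phi_p\,d\lambda\lesssim\min(|p|,1/|p|)^{1/2}. \tag{15}$$

For $|p|\le1$, this follows from $\phi_p\le\min(1,2|p|/|\Omega|)$ and the second bound in (13), summed over dyadic shells. For $|p|\ge1$, use $\phi_p\le4/|p|$ and (13) on $|\Omega|\le|p|/2$, and use (14) elsewhere.

Summing (15) with $p=\delta p_r$ over dyadic $\delta$ and over $r$ gives $\sum_\delta\eta_\delta\lesssim n$. Hence $\sum_\delta\eta_\delta^2\lesssim n\ln n$. By Cauchy–Schwarz the far parts total $\lesssim\sqrt{n\ln n}\,|a||b|$. Together with Step 3 and (12), this proves the lemma. ∎

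### 4) Proof of Lemma 4

We use a greedy decomposition familiar from the theory of $p$-variation spaces [15]. Normalize $[u]=1$. For integers $r\ge0$ put $\epsilon_{j,r}=2^{-r}\operatorname{var}_{2^r}(u_j)$, so that $\sum_j\epsilon_{j,r}^2\le2^{-r}$.

Let $u_j^{(r)}$ start at zero, and reset it to the current value of $u_j$ whenever the two differ by more than $\epsilon_{j,r}$. There are fewer than $2^r$ resets, by the definition of $\operatorname{var}_{2^r}$. Set $u_j^{(r)}$ to zero after the support of $u$ ends. Then $u^{(0)}=0$, and $u^{(r)}=u$ for large $r$.

Thus $u$ is the finite sum of the step signals $w^r=u^{(r+1)}-u^{(r)}$. The component $w_j^r$ has at most $3\cdot2^r$ jumps and is bounded by $\epsilon_{j,r}+\epsilon_{j,r+1}$. So the coefficient vector of $w^r$ has norm at most 4. Lemma 3, duality in $b$, and Cauchy–Schwarz give

$$V_K(g*w^r)\lesssim\sqrt K\,\sqrt n\,\ln^{3/2}n. \tag{16}$$

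For a second bound, note that $\operatorname{var}_K$ is a translation-invariant seminorm. Hence $\operatorname{var}_K((g*w^r)_i)\le\sum_jW_{ij}\operatorname{var}_K(w_j^r)$. Also $\operatorname{var}_K(w_j^r)\le6\min(K,2^r)\sup|w_j^r|$. By Lemma 1,

$$V_K(g*w^r)\lesssim\sqrt K\;n\;2^{-|r-\log_2K|/2}. \tag{17}$$

Use (16) for the $O(\ln n)$ indices with $|r-\log_2K|\le2\log_2n$, and (17) for the others. Summing gives $[g*u]\lesssim\sqrt n\,\ln^{5/2}n$. Finally, $[Eu]\le[u]$. ∎
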